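\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\HLO}{H_{\mathrm{LO}}}
\newcommand{\HSLO}{H_{\mathrm{SLO}}}
\newcommand{\NWMS}{\textsc{nwms}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Lower Bounds on the Height of Local-Optimality Certificates for LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local-optimality certifies maximum-likelihood decoding by means of trees of a given height. Halabi and Even proved that a strong certificate of height $h$ yields one at every multiple of $h$. We study how far this hierarchy can be improved for LDPC codes with a constant variable degree of at least three. We construct $(3,6)$-regular codes of length $N$ and outputs of the binary symmetric channel (BSC) for which a certificate exists, but only at height $2^{\Omega(N)}$, whatever level weights are used. For strong certificates with unit weights on the BSC, the order of the exponent is tight. For unit weights and real log-likelihood ratios, we show that the nonempty sets of strongly certifying heights are exactly the numerical semigroups with zero removed, and that ordinary certificates obey no hierarchy among heights three and above. Finally, at fixed positive crossover probability and limiting failure probability on the BSC, strong certificates with unit weights typically need height exponential in the girth.
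\end{abstract}

\section{Introduction}

A local-optimality certificate proves that a codeword is the unique maximum-likelihood (ML) codeword. Its height is the number of message-passing iterations needed to verify it, and is not limited by the girth of the Tanner graph. This paper addresses three questions about the height: (1)~If a certificate exists, how high might the lowest one be? (2)~Which heights are implied by which others? (3)~Why are large heights needed for random noise in the waterfall region?

\emph{Previous Work:}
Building on Koetter and Vontobel~\cite{KV06}, Arora, Daskalakis and Steurer~\cite{ADS09} defined local-optimality with level weights, for heights bounded by the girth. Vontobel~\cite{Von10} removed this bound by a random-walk argument. Halabi and Even~\cite{HE11} extended the certificate to general Tanner codes. For LDPC codes they showed that the normalized weighted min-sum decoder (\NWMS) finds, in $h$ iterations, a codeword that has a certificate of height $h$. Jian and Pfister~\cite{JP11} analyzed weighted min-sum decoding as dynamic programming.

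Our starting point is~\cite{HE12}, where Halabi and Even introduced strong local-optimality and proved that it passes from height $h$ to the multiples of $h$, provided the weights are extended suitably. In their simulations it also passed from $h$ to $h+1$. They state, without an example, that this can fail. They also observed that the heights needed in the waterfall region greatly exceed the girth, and noted that they knew of no analytic explanation.

Sason and Wiechman~\cite{SW07} bound the number of decoding iterations on the erasure channel from below, in terms of the gap to capacity. Their bounds concern ensembles in the limit of infinite length. Computing a certificate is a case of value iteration, whose complexity is studied in~\cite{BKN19,AGKS22}, and our upper bounds use the standard tools of that theory. It is classical that a random walk with drift can make value iteration exponentially slow. Such examples do not carry over directly, because the edges of a Tanner graph can be crossed in both directions and a certificate may choose its own weight for every level.

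\emph{Contribution:}
All results concern LDPC codes whose variable nodes have a common degree $q+1\geqslant3$. We prove three lower bounds.

(1)~\emph{Exponential height.} For infinitely many $N$ there are a $(3,6)$-regular code of length $N$ and a BSC output for which the transmitted codeword is strongly locally-optimal at all large heights. Yet it is not even locally-optimal below height $2^{\Omega(N)}$, for any weights (Theorem~\ref{thm:exp}). The girth can exceed any given constant. Conversely, on the BSC, a codeword with a strong unit-weight certificate has one at every height beyond $2^{O(N)}$ (Proposition~\ref{prop:upper}).

(2)~\emph{The exact hierarchy.} With unit weights, the strongly certifying heights are closed under addition and, if there are any, include all large integers. This is the only constraint: every such set occurs for some real log-likelihood ratios on every graph of large enough girth (Theorem~\ref{thm:semigroup}). For ordinary local-optimality, every cofinite subset of $\{3,4,\ldots\}$ occurs (Theorem~\ref{thm:plain}).

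(3)~\emph{The waterfall region.} Consider any code of girth greater than $4k$ on the BSC. Suppose that the crossover probability, and the probability that no strong unit-weight certificate exists at any height, are bounded away from zero. Then such a certificate of height $o(q^{k/2})$ exists only with probability $o(1)$ (Theorem~\ref{thm:waterfall}).

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:operator} introduces the dynamic-programming operator and derives the upper bounds. The three lower bounds are proved in Sections~\ref{sec:exp}, \ref{sec:sets} and~\ref{sec:waterfall}. Section~\ref{sec:discussion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Codes and channels.}
Throughout, $G$ is a simple Tanner graph with edge set $E$. It has $N$ variable nodes, each of degree $q+1\geqslant3$, and parity-check nodes of degree at least $2$. The neighbors of a node $y$ form the set $\calN(y)$. A path is \emph{backtrackless} if it never returns at once along the edge it has just used. If two distinct backtrackless paths have the same ends, then the girth is at most the sum of their lengths.

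The vector of log-likelihood ratios (LLRs) is $\lambda\in\R^N$. By the symmetry of local-optimality~\cite{HE11,HE12}, we may take the codeword under study to be $0^N$. On the BSC with crossover probability $p<1/2$ we scale $\lambda$ to lie in $\{\pm1\}^N$, so that $\lambda_v=-1$ marks an error.

\paragraph{Trees.}
A \emph{$2$-tree of height $h$} rooted at a variable $r$ is a tree of backtrackless paths from $r$, grown as follows. The root is extended by all its $q+1$ checks. A path that ends at a check is extended by exactly one variable. A path of length less than $2h$ that ends at a variable is extended by all $q$ remaining checks. In a \emph{reduced $2$-tree}, one check of the root is omitted. Thus a tree amounts to a rule that selects the next variable, given the path so far.

The \emph{descent} of a tree $\calT$ is the random path $X_0=r,C_1,X_1,\ldots,C_h,X_h$ that moves to a uniformly chosen child at every step. This probabilistic reading goes back to~\cite{Von10}. For level weights $w\in\R_+^h\setminus\{0^h\}$, let
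\[
\cost_w(\calT)\triangleq\sum_{t=1}^h w_t\,\E\,\lambda_{X_t}.
\]
We omit the subscript for \emph{unit weights} $w=1^h$.

\paragraph{Local-optimality.}
The deviation of $\calT$ in~\cite{HE12} gives a variable path on level $t$ the weight $w_t/(\lVert w\rVert_1(q+1)q^{t-1})$. Its inner product with $\lambda$ is therefore a positive multiple of $\cost_w(\calT)$. So the definitions of~\cite{HE12}, with degree parameter $d=2$, read as follows.

\begin{definition}[local-optimality]
The codeword $0^N$ is \emph{$(h,w)$-locally optimal} if $\cost_w(\calT)>0$ for every $2$-tree $\calT$ of height $h$. It is \emph{$(h,w)$-strongly locally-optimal} if this holds for every reduced $2$-tree of height $h$. The sets of heights $h\geqslant 1$ at which these properties hold with $w=1^h$ are denoted by $\HLO(\lambda)$ and $\HSLO(\lambda)$.
\end{definition}

Strong local-optimality implies local-optimality~\cite{HE12}, since the cost of a $2$-tree is the average of the costs of its $q+1$ reduced subtrees. Local-optimality implies that $0^N$ is the unique output of both ML-decoding and linear-programming (LP) decoding~\cite{HE11}.

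A \emph{numerical semigroup} is a set of nonnegative integers that contains $0$, is closed under addition, and omits only finitely many nonnegative integers, called its \emph{gaps}.

\section{The Dynamic-Programming Operator}\label{sec:operator}

We regard an edge $(C,v)$ as the state of a descent that has just entered $v$ from $C$. For $\varphi\in\R^E$ define
\[
m_\varphi(v,C)\triangleq\min_{u\in\calN(C)\setminus\{v\}}\varphi(C,u),
\qquad
(\Phi\varphi)(C,v)\triangleq\lambda_v+\frac1q\sum_{C'\in\calN(v)\setminus\{C\}}m_\varphi(v,C').
\]
The operator $\Phi$ is monotone and concave, and it commutes with the addition of constants. Identify $\lambda$ with the function $(C,v)\mapsto\lambda_v$. By induction on $h$, $(\Phi^h\lambda-\lambda)(C,v)$ is the least cost of a reduced $2$-tree of height $h$ that is rooted at $v$ and omits $C$. Hence
\[
h\in\HSLO(\lambda)\iff\kappa_h\triangleq\min_{e\in E}\,(\Phi^h\lambda-\lambda)(e)>0 .
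\]

The next proposition strengthens the height hierarchy of~\cite{HE12} for unit weights. Its proof is routine, and it serves as the benchmark for our lower bounds.

\begin{proposition}\label{prop:upper}
Let $h\in\HSLO(\lambda)$. Then $\HSLO(\lambda)\cup\{0\}$ is a numerical semigroup. If moreover $\lambda\in\{\pm1\}^N$, then $\HSLO(\lambda)$ contains every $f\geqslant h^2q^h$ and every $f>4(2q)^{2(q+1)N+2}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Certificates of Exponential Height}\label{sec:exp}

The following theorem shows that the exponential dependence on $N$ in Proposition~\ref{prop:upper} is unavoidable, even if we may choose the weights and settle for an ordinary certificate. Write $\alpha\triangleq5/6$ and $h_n\triangleq\frac12\alpha^{-(n-4)/2}$.

\begin{theorem}[exponential height]\label{thm:exp}
For every even $n\geqslant6$ and every integer $\gamma\geqslant4$, there are a $(3,6)$-regular Tanner graph of girth at least $\gamma$, with $n\leqslant N\leqslant5^\gamma(184n+24)$, and a vector $\lambda\in\{\pm1\}^N$ such that:
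\begin{enumerate}
\item[(a)] $0^N$ is not $(h,w)$-locally optimal for any $h\leqslant h_n$ and any $w$;
\item[(b)] $\HSLO(\lambda)$ contains every $h\geqslant71(2n+2)4^{n+1}$.
\end{enumerate}
\end{theorem}

For fixed $\gamma$, the lowest certificate has height $2^{\Theta(N)}$. Taking $\gamma=\lfloor\epsilon\log_5n\rfloor$ for a fixed $\epsilon\in(0,1)$ gives girth $\Omega(\log N)$ and height $2^{\Omega(N^{1-\epsilon})}$.

The construction uses a \emph{ladder}, in which a descent can alternate between errors and correct bits for an exponentially long time, though not forever. The rare escapes make the long-run cost positive. To defeat all weights, we join two ladders by \emph{bridges}. Crossing a bridge gains a constant, and spreading this gain over time hides the escapes on every level at once. Crossing back is made too expensive to allow a profitable round trip.

\paragraph{Ladders.}
A ladder has checks $A_i,B_i,D_i$ for $1\leqslant i\leqslant n$ and the following variables:
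\[
\begin{array}{lll}
v_i\ \ (1\leqslant i\leqslant n),&\lambda=-1,&\calN(v_i)=\{A_i,B_i,D_i\};\\[2pt]
a_i\ \ (2\leqslant i\leqslant n),&\lambda=+1,&\calN(a_i)=\{D_i,A_{i-1},B_{i-1}\};\\[2pt]
b_i\ \ (1\leqslant i\leqslant n-3),&\lambda=+1,&\calN(b_i)=\{A_i,B_i,A_{i+3}\};\\[2pt]
b_i\ \ (n-3<i\leqslant n),&\lambda=+1,&\calN(b_i)=\{A_i,B_i,B_{i-1}\}.
\end{array}
\]
Each check has exactly one negative neighbor in the ladder, and at most four neighbors in the ladder altogether. We take two ladders and mark the nodes of the second by primes.

\paragraph{Bridges.}
For each $1\leqslant i\leqslant n$, bridge $i$ has four layers of variables, of sizes $1,2,4,2$ and with LLRs $-1,-1,+1,+1$, respectively. Each of these variables has one \emph{in-check} and two \emph{out-checks}.
\begin{itemize}
\item The in-check of the variable in layer~1 is $D_i$. Its two out-checks are new, and they are the in-checks of the two variables in layer~2.
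\item The four out-checks of layer~2 are new and distinct, and they are the in-checks of the four variables in layer~3.
\item The four variables in layer~3 share the same two new out-checks, which are the in-checks of the two variables in layer~4.
\item Both variables in layer~4 have the out-checks $A'_i$ and $B'_i$.
\end{itemize}
The ladders and bridges form the \emph{core}. It has $15n-2$ variables of degree $3$ and $14n$ checks of degree at most $6$. Its checks lack $84n-3(15n-2)=39n+6$ edges in total, a multiple of $6$.

\paragraph{Pads.}
A Steiner triple system on $13$ points gives a $(3,6)$-regular Tanner graph with $26$ variables and no $4$-cycle. Deleting one check leaves a \emph{pad}, with six variables of degree $2$ called \emph{ports}. No two ports share a check of the pad. We take $(39n+6)/6$ pads and use each port to supply one missing edge of the core. All pad variables have LLR $+1$. The resulting graph $G_n$ is $(3,6)$-regular and has $184n+24$ variables.

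\medskip
The first two lemmas show that $G_n$ has a certificate.

\begin{lemma}\label{lem:potential}
There is a function $\varphi:E\to[-2,1.5]$ with $\Phi\varphi\geqslant\varphi$, such that $(\Phi\varphi-\varphi)(C,v)\geqslant1/20$ whenever $v$ is outside the ladders. On the edges at the variables of a ladder, $\varphi$ takes one value at the negative variables and a value larger by $1$ at the positive ones.
\end{lemma}
\begin{proof}
Define $\varphi(C,v)$ by the middle column of the following table.
\begin{center}
\begin{tabular}{l|r|l}
$v$, and the check $C$ it is entered from&$\varphi$&lower bound on $\Phi\varphi$\\\hline
$v_i$, any check&$-2$&$-1-1=-2$\\
$a_i$ or $b_i$, any check&$-1$&$1-2=-1$\\
$v'_i$, any check&$0$&$-1+1=0$\\
$a'_i$ or $b'_i$, any check&$1$&$1+0=1$\\\hline
layer 1, in-check&$-1$&$-1+0.3=-0.7$\\
layer 1, out-check&$-1.9$&$-1+(-2+0.3)/2=-1.85$\\
layer 2, in-check&$0.3$&$-1+1.4=0.4$\\
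layer 2, out-check&$-1.3$&$-1+(-1.9+1.4)/2=-1.25$\\
layer 3, in-check&$1.4$&$1+0.5=1.5$\\
layer 3, out-check&$0.5$&$1+(-1.3+0.5)/2=0.6$\\
layer 4, in-check&$0.5$&$1+0=1$\\
layer 4, out-check&$1$&$1+(0.5+0)/2=1.25$\\\hline
port, core check&$1.5$&$1+0.7=1.7$\\
port, pad check&$0$&$1+(-2+0.7)/2=0.35$\\
other pad variable, any check&$0.7$&$1+0=1$
\end{tabular}
\end{center}
The last column is $\lambda_v$ plus the average of lower bounds on $m_\varphi(v,C')$ for the two checks $C'\neq C$. These bounds are read from the middle column, using three observations. A port entered from the core has the largest value in the table, so it violates none of them. A bridge variable entered from a ladder has the same value as the positive variables of that ladder. Finally, a pad check has at most one port. Comparing the two columns proves the lemma.
\end{proof}

\begin{lemma}\label{lem:steer}
Fix a tree in $G_n$ of height at least $s+2n+1$, and fix its descent up to time $s\geqslant1$. For some choice of the next $2n+1$ checks, the sequence $X_s,\ldots,X_{s+2n+1}$ contains a variable outside the ladders, or two consecutive positive ladder variables.
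\end{lemma}
\begin{proof}
At a positive ladder variable, choose a check of type $A$ or $B$; at least one of the two available checks has such a type. At a negative ladder variable, choose its check of type $D$ if it is available. Suppose that neither event occurs. Then the descent stays in one ladder, say the first, and its signs alternate. By time $s+2$ it enters some $v_i$ from $A_i$ or $B_i$. If $i>1$, it goes on through $D_i$ to $a_i$, and then enters $v_{i-1}$ from $A_{i-1}$ or $B_{i-1}$. So by time $s+2n$ it enters $v_1$ in this manner and then takes $D_1$. But $D_1$ has no other neighbor in the ladders, a contradiction.
\end{proof}

We now describe the trees that refute low certificates. For $\tau\geqslant1$, let $\calT_\tau$ be the $2$-tree of height $h$ rooted at $b_n$ if $\tau$ is odd and at $v_n$ if $\tau$ is even, with the following rule in both ladders.
\begin{itemize}
\item From $v_i$, go through $A_i$ or $B_i$ to $b_i$, and through $D_i$ to $a_i$. The one exception is that if $X_\tau=v_i$ and $C_{\tau+1}=D_i$, we enter bridge $i$.
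\item From a positive ladder variable, go to the negative variable of the chosen check.
\item In bridge $i$, go to the next layer, and from layer~4 go to $v'_i$.
\end{itemize}
We say that the descent \emph{falls} when it visits $v_1$ or $v'_1$. After a fall the rule is arbitrary.

\begin{lemma}\label{lem:fall}
The descent of $\calT_\tau$ falls with probability at most $h\alpha^{n-4}$. The same holds if the exception is removed from the rule.
\end{lemma}
\begin{proof}
Continue the rule beyond height $h$. Let $I_1,I_2,\ldots$ be the indices of the negative ladder variables visited at positive times, and keep this sequence at $1$ after a fall. Each of these variables is entered from a check of type $A$ or $B$, and $I_1\geqslant n-1$.

Suppose that $2\leqslant I_j=i\leqslant n-3$. With probability $1/2$ the descent takes the check of type $D$, and then $I_{j+1}\geqslant i-1$. Otherwise $I_{j+1}$ is $i$ or $i+3$, with probability $1/4$ each. Since $\frac1{2\alpha}+\frac14+\frac{\alpha^3}4<1$, the conditional expectation of $\alpha^{I_{j+1}}$ is at most $\alpha^{I_j}$. If $I_j>n-3$, then $I_{j+1}\geqslant n-3$. Hence in all cases $\E\,\alpha^{I_{j+1}}\leqslant\E\,\alpha^{I_j}+\alpha^{n-3}$, and so $\E\,\alpha^{I_h}\leqslant h\alpha^{n-3}$. A fall by time $h$ implies $I_h=1$, and Markov's inequality completes the proof.
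\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Both properties depend only on the LLR-labeled trees of backtrackless paths, so they pass to graph covers. By Appendix~\ref{app:cover}, $G_n$ has a cover of girth at least $\gamma$ and degree at most $5^\gamma$. It therefore suffices to prove (a) and (b) for $G_n$.

\emph{Part (a).} Let $h\leqslant h_n$ and $\epsilon\triangleq h\alpha^{n-4}$. If the descent of $\calT_\tau$ neither falls nor enters a bridge, then $\lambda_{X_t}=-(-1)^{t-\tau}$. If it enters a bridge, then the LLRs at times $\tau+1,\tau+2,\ldots$ are $-1,-1,+1,+1,-1,+1,-1,\ldots$, until it falls. Thus entering the bridge changes $\lambda_{X_t}$ by $2\Delta_{t-\tau}$, where
\[
\Delta_s=0\ \ (s\leqslant0),\qquad\Delta_1=-1,\qquad\Delta_2=\Delta_3=0,\qquad\Delta_s=(-1)^s\ \ (s\geqslant4).
\]
Given that there is no fall by time $\tau$, the bridge is entered with probability $1/2$. So the LLRs of the descent can be coupled with a sequence of signs that takes the bridge on a fair coin and never falls, and the two agree until a fall. By Lemma~\ref{lem:fall},
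\[
\E_{\calT_\tau}\lambda_{X_t}\leqslant-(-1)^{t-\tau}+\Delta_{t-\tau}+2\epsilon\qquad(1\leqslant t\leqslant h).
\]
For $t=1$ the term $2\epsilon$ may be dropped.

Let $\sigma_j\triangleq\sum_{s\leqslant j}\Delta_s$. Then $\sigma_j=0$ for $j\leqslant0$, and $\sigma_1,\sigma_2,\ldots$ is the sequence $-1,-1,-1,0,-1,0,\ldots$. In particular, $\sigma_{t-1}+\sigma_{t-2}\leqslant-1$ for $t\geqslant2$. Add the bounds for $\calT_\tau$ and $\calT_{\tau+1}$ over $1\leqslant\tau\leqslant h$. The alternating terms cancel, and for $2\leqslant t\leqslant h$ we get
\[
\sum_{\tau=1}^h\big(\E_{\calT_\tau}\lambda_{X_t}+\E_{\calT_{\tau+1}}\lambda_{X_t}\big)\leqslant\sigma_{t-1}+\sigma_{t-2}+4h\epsilon\leqslant-1+4h^2\alpha^{n-4}\leqslant0 .
\]
For $t=1$ the sum is $0$. Multiplying by $w_t\geqslant0$ and summing over $t$ shows that $\cost_w(\calT_\tau)\leqslant0$ for some $\tau\leqslant h+1$.

\emph{Part (b).} Take a reduced $2$-tree $\calT$ of height $h$, and extend it arbitrarily by one level. With $e_t\triangleq(C_t,X_t)$ and $\varphi$ as in Lemma~\ref{lem:potential}, let
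\[
L_t\triangleq(\Phi\varphi-\varphi)(e_t)+\big(\varphi(e_{t+1})-m_\varphi(X_t,C_{t+1})\big).
\]
Both summands are nonnegative. Given the descent up to time $t$, the mean of $m_\varphi(X_t,C_{t+1})$ is $(\Phi\varphi)(e_t)-\lambda_{X_t}$. Hence $\E L_t=\E[\lambda_{X_t}+\varphi(e_{t+1})-\varphi(e_t)]$, and
\[
\cost(\calT)\geqslant\sum_{t=1}^h\E L_t-3.5 .
\]
If $X_t$ is outside the ladders, then $L_t\geqslant1/20$. If $X_t$ and $X_{t+1}$ are positive ladder variables, then $L_t\geqslant1$, because the negative variable of $C_{t+1}$ is counted in the minimum. By Lemma~\ref{lem:steer}, any $2n+2$ consecutive terms $L_t$ have expected sum at least $4^{-(n+1)}/20$. For $h\geqslant71(2n+2)4^{n+1}$ this gives $\cost(\calT)\geqslant71/20-3.5>0$.
\end{proof}

The ladders alone show that the bound $h^2q^h$ of Proposition~\ref{prop:upper} must also be exponential. On the BSC, a strong certificate of height $h$ can be followed by failures up to height $2^{\Omega(h)}$.

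\begin{proposition}\label{prop:odd}
For every $n\geqslant6$ there are a $(3,6)$-regular Tanner graph with $N=84n+24$ and a vector $\lambda\in\{\pm1\}^N$ such that $\HSLO(\lambda)$ contains every even $h\geqslant4n+6$, while $\HLO(\lambda)$ contains no odd $h\leqslant h_n$.
\end{proposition}
\begin{proof}
Omit the bridges, and supply the $18n+6$ missing edges by pads. For odd $h\leqslant h_n$, the tree rooted at $b_n$ that follows the rule above without the exception has cost at most $-1+2h^2\alpha^{n-4}<0$, by Lemma~\ref{lem:fall}.

Now let $h\geqslant4n+6$ be even. No check has two negative neighbors, so $\lambda_{X_{2j-1}}+\lambda_{X_{2j}}\geqslant0$ on every descent. It suffices to find one descent on which one of these sums is positive. The proof of Lemma~\ref{lem:steer} applies unchanged, and a pad variable can always be followed by another one. Applying it at $s=1$ and at $s=2n+3$, we get a descent and times $t<t'\leqslant4n+4$ at each of which two consecutive positive variables begin. Suppose that all the sums vanish. Then $t$ and $t'$ are even. Since $X_{t+1}$ is positive, $X_{t+2}$ is negative, $X_{t+3}$ is positive, and so on. Thus $X_{t'}$ is negative, a contradiction.
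\end{proof}

\section{The Sets of Certifying Heights}\label{sec:sets}

In this section the weights are unit weights and the LLRs are real. We show that the first assertion of Proposition~\ref{prop:upper} has a converse on every graph of large girth.

Suppose that the girth exceeds $4F+4$. Then a $2$-tree $\calT^*$ of height $f\leqslant F$, rooted at $r$, is a subgraph of $G$. We say that its variables on level $j$ have \emph{depth} $j$. Given reals $P(0)=0,P(1),\ldots,P(f)$ and $\epsilon\geqslant0$, we \emph{plant} $\calT^*$ by giving its variables of depth $j\geqslant1$ the LLR $P(j)-P(j-1)+\epsilon$. We may plant several trees at mutual distance greater than $4$. Let $U$ be the set of variables that receive an LLR in this way. All other variables, including the roots, receive a large LLR $M$.

Call a $2$-tree or a reduced $2$-tree \emph{inner} if it lies in one planted tree and all its variables on levels $1,\ldots,h$ belong to $U$.

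\begin{lemma}\label{lem:inner}
If $M$ is large enough, then every $2$-tree or reduced $2$-tree that is not inner has positive cost.
\end{lemma}
\begin{proof}
By the girth and distance assumptions, a backtrackless path of length at most $4$ with both ends in $U$ lies in one planted tree. The root of any tree has at least two branches. Hence a tree whose variables on levels $1,\ldots,h$ are all in $U$ is inner. Also, a descent visits at most $2F$ variables of $U$ in a row.

Let $c\triangleq\max_{v\in U}|\lambda_v|$, and consider a tree that is not inner. If $h\leqslant2F$, its cost is at least $M(q+1)^{-2F}-2Fc$. If $h>2F$, every descent has $j\geqslant1$ visits outside $U$ and at most $2F(j+1)\leqslant4Fj$ visits inside $U$. Its LLRs then sum to at least $j(M-4Fc)$. Both bounds are positive for large $M$.
\end{proof}

Consider an inner tree $\calT$ of height $h$ whose root has depth $i$. Let $u_j$ be the expected number of times $t\in[1,h]$ at which $X_t$ has depth $j$. Summation by parts gives
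\begin{equation}\label{eq:parts}
\cost(\calT)=\sum_{j=0}^f(u_j-u_{j+1})P(j)+\epsilon h .
\end{equation}
If all branches at the root lead away from $r$, we call $\calT$ \emph{outward}, and the sum in~(\ref{eq:parts}) equals $P(i+h)-P(i)$. Otherwise we call $\calT$ \emph{mixed}, and then $h<i\leqslant f-h$. Mixed trees arise because edges can be crossed in both directions. The next lemma controls them at both ends of their range of depths.

\begin{lemma}\label{lem:mixed}
For a mixed tree, the coefficient $u_j-u_{j+1}$ is zero for $j<i-h-1$ and for $j>i+h$. It is negative for $i-h-1\leqslant j\leqslant i-2$. If $h\geqslant3$, it is positive for $j=i+h$, zero for $j=i+h-1$, and positive for $j=i+h-2$.
\end{lemma}
\begin{proof}
A descent makes some number $J$ of steps towards $r$, and then moves away from $r$. All depths therefore lie in $[i-h,i+h]$. Let $p_k\triangleq\Pr\{J\geqslant k\}$. Then $0<p_1<1$, $p_{k+1}=p_k/q$ for $1\leqslant k<h$, and $p_k=0$ for $k>h$.

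For $k\geqslant1$, depth $i-k$ is visited on the way towards $r$ if and only if $J\geqslant k$. It can be visited once more, but only if $J\geqslant k+1$. So $p_k\leqslant u_{i-k}\leqslant p_k+p_{k+1}$. For $1\leqslant k\leqslant h$ it follows that
\[
u_{i-k-1}\leqslant(q^{-1}+q^{-2})\,p_k<p_k\leqslant u_{i-k}.
\]
Finally, let $h\geqslant3$. A descent with $J\geqslant1$ reaches no depth beyond $\max\{i-1,i+h-2J\}$. Hence $u_{i+h}=u_{i+h-1}=\Pr\{J=0\}$ and $u_{i+h-2}=\Pr\{J=0\}+\Pr\{J=1\}$, and both probabilities are positive.
\end{proof}

\begin{theorem}[every semigroup occurs]\label{thm:semigroup}
Let $S$ be a numerical semigroup whose gaps are at most $F$, where $F\geqslant1$. On every $G$ of girth greater than $4F+4$ there is a $\lambda\in\R^N$ with $\HSLO(\lambda)=\HLO(\lambda)=S\setminus\{0\}$.
\end{theorem}
\begin{proof}
Plant one tree of height $F$, with $P(j)=0$ for $j\in S$ and $P(j)=-K^{-j}$ for the gaps $j$. We choose $K>1$ large, then $0<\epsilon<K^{-F}/F$, and then $M$. If $f$ is a gap, the first $f$ levels of the planted tree have cost $-K^{-f}+\epsilon f<0$. So $f\notin\HLO(\lambda)$.

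Let $h\in S\setminus\{0\}$. By Lemma~\ref{lem:inner}, it remains to show that the sum in~(\ref{eq:parts}) is nonnegative for every inner tree of height $h$. For an outward tree the sum is $P(i+h)-P(i)$. If $i\in S$, then $i+h\in S$ and the sum is $0$. Otherwise it is at least $K^{-i}-K^{-i-h}>0$.

For a mixed tree, the sum is $0$ if no gap is at least $i-h-1$. Otherwise let $j^*$ be the least such gap. If the $h$ consecutive integers $i-h-1,\ldots,i-2$ were all in $S$, then adding multiples of $h$ would put every larger integer in $S$. Hence $j^*\leqslant i-2$. By Lemma~\ref{lem:mixed}, the term $j^*$ is a positive multiple of $K^{-j^*}$, the earlier terms vanish, and the later ones are $O(K^{-j^*-1})$. There are finitely many inner trees, and their coefficients do not depend on $K$. So one large $K$ serves for all of them.
\end{proof}

\begin{corollary}\label{cor:implication}
Let $f,f_1,\ldots,f_k$ be positive integers, and let $G$ have girth greater than $4f+4$. The implication $f_1,\ldots,f_k\in\HSLO(\lambda)\Rightarrow f\in\HSLO(\lambda)$ holds for all $\lambda\in\R^N$ if and only if $f$ is a nonnegative integer combination of $f_1,\ldots,f_k$.
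\end{corollary}
\begin{proof}
Sufficiency is part of Proposition~\ref{prop:upper}. For necessity, apply Theorem~\ref{thm:semigroup} to the set that consists of these combinations and of all integers greater than $f$.
\end{proof}

For $k=1$ the corollary says that the multiples of $h$ in~\cite{HE12} are the only heights implied by $h$. The next theorem shows that for ordinary local-optimality even the multiples are lost.

\begin{theorem}[no hierarchy for ordinary certificates]\label{thm:plain}
Let $R\subseteq\{3,4,\ldots\}$ contain every integer greater than $F$. On every $G$ of girth at least $20F^2$ there is a $\lambda\in\R^N$ with $\HLO(\lambda)=R$.
\end{theorem}
\begin{proof}
For each positive integer $f\notin R$, plant a tree of height $f$ with $\epsilon=0$, $P(0)=P(f)=0$, and $P(j)=K^j$ for $0<j<f$. Place the roots at intervals of $4F+6$ along a backtrackless path. This path is shorter than half the girth, so it is a shortest path, and the trees are at mutual distance greater than $4$. The planted tree of height $f$ has cost $0$, so $f\notin\HLO(\lambda)$.

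Let $h\in R$, and consider an inner $2$-tree of height $h$ in the planted tree of height $f$. Note that $h\neq f$. If $i=0$, its cost is $K^h>0$. If $i\geqslant1$, it is mixed, since it uses all checks of its root. By Lemma~\ref{lem:mixed}, the highest power of $K$ that appears in~(\ref{eq:parts}) is $K^{i+h}$ if $i+h<f$, and $K^{i+h-2}$ if $i+h=f$. In both cases its coefficient is positive. For large $K$ and $M$, Lemma~\ref{lem:inner} now gives $h\in\HLO(\lambda)$.
\end{proof}

\section{Heights in the Waterfall Region}\label{sec:waterfall}

The LLRs of the preceding sections were chosen adversarially. We now let the coordinates of $\lambda\in\{\pm1\}^N$ be independent, with $\Pr\{\lambda_v=-1\}=p\in(0,1/2)$. Let $\delta\triangleq\Pr\{\HSLO(\lambda)=\emptyset\}>0$ be the failure probability when there is no limit on the height. In the waterfall region, $\delta$ is bounded away from $0$ and $1$.

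\begin{theorem}[typical height]\label{thm:waterfall}
Let $G$ have girth greater than $4k$, where $k\geqslant1$. For every integer $h_0\geqslant1$,
\[
\Pr\big\{\HSLO(\lambda)\cap[1,h_0]\neq\emptyset\big\}\leqslant\frac{8q^3h_0}{p\,q^k}+\frac1\delta\exp\Big(-\frac{q^k}{256\,q^2h_0^2}\Big).
\]
\end{theorem}

We compare the height with the least long-run cost per level. A \emph{stationary walk} is a stationary Markov chain $e_t=(C_t,X_t)$ on $E$ with the following transitions. Given $e_t$, the check $C_{t+1}$ is uniform on $\calN(X_t)\setminus\{C_t\}$, and $X_{t+1}$ has some distribution on $\calN(C_{t+1})\setminus\{X_t\}$. The laws of $(e_0,e_1)$ for such chains form a nonempty compact polytope. Let $\mu$ denote the law of $X_0$, and let $\rho(\lambda)$ be the minimum of $\langle\mu,\lambda\rangle$ over all stationary walks.

The first $h$ steps of a stationary walk are the descent of a random reduced $2$-tree. To obtain this tree, draw $e_0$ and then make all selections independently according to the transition probabilities.

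Let $\theta\triangleq q^{-k}$. By the girth assumption, at most one backtrackless path of a given length $2j\leqslant2k$ joins two given variables. Conditioning on the descent up to time $t-\min\{t,k\}$, we see that in every reduced $2$-tree
\begin{equation}\label{eq:spread}
\Pr\{X_t=v\}\leqslant\max\{q^{-t},\theta\}.
\end{equation}
In particular, $\mu(v)\leqslant\theta$ for every stationary walk.

The first lemma shows that $\rho$ is small in the waterfall region.

\begin{lemma}\label{lem:conc}
For every $s>0$, $\Pr\{\rho(\lambda)\geqslant s\}\leqslant\delta^{-1}\exp(-s^2/(16\theta))$.
\end{lemma}
\begin{proof}
Suppose that $\HSLO(\lambda)=\emptyset$. For each $h$ take a reduced $2$-tree of height $h$ and nonpositive cost, with $C_0$ the omitted check. Average the law of $(e_{t-1},e_t)$ over $1\leqslant t\leqslant h$. The two marginals of this average differ by at most $2/h$ in the $\ell_1$ norm. So a limit point as $h\to\infty$ is a stationary walk with $\langle\mu,\lambda\rangle\leqslant0$. Hence $\Pr\{\rho\leqslant0\}\geqslant\delta$.

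Talagrand's inequality~\cite[Theorem~4.1.1]{Tal95} states that, for a product measure and a nonempty event $B$,
\[
\Pr(B)\cdot\Pr\{d(\cdot,B)\geqslant z\}\leqslant e^{-z^2/4},\quad\text{where}\quad
d(y,B)\triangleq\sup_{\beta\geqslant0,\ \lVert\beta\rVert_2\leqslant1}\ \min_{y'\in B}\sum_{v:\,y_v\neq y'_v}\beta_v .
\]
Take $B=\{\rho\geqslant s\}$. Let $\rho(y)\leqslant0$, with the minimum attained by $\mu$. For every $y'\in B$ we have $s\leqslant\langle\mu,y'-y\rangle\leqslant2\sum_{v:\,y_v\neq y'_v}\mu(v)$. Since $\lVert\mu\rVert_2\leqslant\sqrt\theta$, this gives $d(y,B)\geqslant s/(2\sqrt\theta)$, and the lemma follows.
\end{proof}

The second lemma shows that a low certificate rarely coexists with a small $\rho$. The reason is that such a certificate is destroyed by any one of many single errors, and the error can nearly be identified afterwards.

\begin{lemma}\label{lem:fragile}
Let $h\theta\leqslant1/(4q)$, and let $\mathcal{E}_h$ be the event that $h\in\HSLO(\lambda)$ and $\rho(\lambda)<1/(4qh)$. Then $\Pr(\mathcal{E}_h)\leqslant8q^3\theta/p$.
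\end{lemma}
\begin{proof}
Call a variable $u$ \emph{critical} for $\lambda\in\mathcal{E}_h$ if $\lambda_u=1$ and, after $\lambda_u$ is changed to $-1$, some reduced $2$-tree of height $h$ has cost less than $-1/q$.

Fix $\lambda\in\mathcal{E}_h$ and a stationary walk that attains $\rho$. Let $Z$ be the cost of its random tree of height $h$. Then $Z>0$ always, and $\E Z=h\rho<1/(4q)$. So $\rho>0$ and $\Pr\{Z\geqslant1/q\}<1/4$. Moreover, $\Pr\{\lambda_{X_1}=1\}=(1+\rho)/2>1/2$. Thus with probability at least $1/4$ we have both $Z<1/q$ and $\lambda_{X_1}=1$. In that case $X_1$ is critical, since changing its sign lowers the cost of the tree by at least $2/q$. As $\mu\leqslant\theta$, there are at least $1/(4\theta)$ critical variables.

Conversely, let $\lambda'$ arise from such a change. Fix a reduced $2$-tree of height $h$ whose cost under $\lambda'$ is less than $-1/q$, and let $\nu(u)$ be the expected number of visits of its descent to $u$ at times $1,\ldots,h$. If changing $\lambda'_u$ back to $1$ gives a vector in $\mathcal{E}_h$, then the cost becomes positive, so $\nu(u)>1/(2q)$. By~(\ref{eq:spread}), a variable that does not appear on the first three levels has
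\[
\nu(u)\leqslant\sum_{t\geqslant4}q^{-t}+h\theta\leqslant\frac1{2q}.
\]
Hence $\lambda'$ arises from at most $q+q^2+q^3\leqslant2q^3$ pairs $(\lambda,u)$, and for each of them $\Pr(\lambda)\leqslant\Pr(\lambda')/p$. Summing $\Pr(\lambda)$ over all pairs gives $\Pr(\mathcal{E}_h)/(4\theta)\leqslant2q^3/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:waterfall}]
We may assume that $h_0\theta\leqslant1/(4q)$, since otherwise the bound exceeds $1$. If some $h\leqslant h_0$ lies in $\HSLO(\lambda)$, then either $\rho(\lambda)\geqslant1/(4qh_0)$ or $\mathcal{E}_h$ occurs. Apply Lemma~\ref{lem:conc} to the first event and Lemma~\ref{lem:fragile} to each of the $h_0$ others.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Certified iterative decoding.}
The guarantee of~\cite{HE11} for \NWMS\ is stated in terms of the height of a certificate. On the instances of Theorem~\ref{thm:exp}, LP-decoding finds and certifies the transmitted codeword in polynomial time. A decoder that waits for a local-optimality certificate needs exponentially many iterations, however its weights are tuned. Our bounds concern certificates only: the hard decisions of \NWMS\ may be correct earlier.

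\paragraph{The two smallest heights.}
Theorem~\ref{thm:plain} does not extend to all cofinite sets, because $1,3\in\HLO(\lambda)$ implies $4\in\HLO(\lambda)$. To see this, let $c_t=\E\lambda_{X_t}$ in a $2$-tree of height $4$. Then $c_1>0$ and $c_1+c_2+c_3>0$. Averaging over the subtrees of height $1$ centered on levels $2$ and $3$ gives $c_1+qc_3>0$ and $c_2+qc_4>0$. Finally,
\[
\sum_{t=1}^4c_t=\Big(1-\frac1q\Big)(c_1+c_2+c_3)+\frac{c_2+qc_4}{q}+\frac{c_1+qc_3}{q^2}+\Big(\frac1q-\frac1{q^2}\Big)c_1>0 .
\]

\paragraph{The waterfall region.}
Consider codes with bounded degrees and logarithmic girth, so that $k=\Omega(\log N)$. If $\delta$ is bounded away from $0$, then so is $p$. Indeed, a reduced $2$-tree of height $k$ and nonpositive cost has a level $t>k/4$ on which at least a quarter of the $q^t$ variables are errors. If the check degrees are at most $d_R$, there are at most $|E|\,d_R^{2q^t}$ reduced $2$-trees of height $t$. By a union bound, $\delta\to0$ for every small enough constant $p$.

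So for these codes Theorem~\ref{thm:waterfall} applies throughout the waterfall region, and the typical height is $N^{\Omega(1)}$, whereas the girth is $O(\log N)$. This gives an asymptotic explanation, for strong certificates, of the observation in~\cite{HE12}. The constants are too weak to say anything about the code of girth $6$ simulated there. We have not proved this bound for ordinary certificates or for other weights.

\section{Conclusion}

For LDPC codes with a constant variable degree of at least three and unit weights, the height hierarchy of strong local-optimality extends from multiples to sums, and to all large heights. On graphs of large girth and for real LLRs, it extends no further.

The height at which certification begins can be very large. For $(3,6)$-regular codes on the BSC it is exponential in the block length in the worst case, for all weights. For strong unit-weight certificates in the waterfall region of the BSC, it is typically at least exponential in the girth.

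\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We have $\Phi^f\lambda\geqslant\lambda+\kappa_f$ for every $f$. Applying $\Phi^{f'}$ gives $\kappa_{f+f'}\geqslant\kappa_f+\kappa_{f'}$, so $\HSLO(\lambda)$ is closed under addition. Writing $f=jh+s$ with $0\leqslant s<h$, we get $\kappa_f\geqslant j\kappa_h-s\lVert\lambda\rVert_\infty$, which is positive for large $f$. If $\lambda\in\{\pm1\}^N$, then $\kappa_h$ is a positive integer multiple of $q^{-h}$. So $\kappa_f>0$ once $j\geqslant hq^h$, that is, for $f\geqslant h^2q^h$.

For the last bound we use sub-eigenvectors, as in~\cite[Theorem~10]{AGKS22}. If $\Phi\varphi\geqslant\varphi+\eta$ for a real $\eta$, then applying $\Phi^f$ to $\lambda\geqslant\varphi-\max(\varphi-\lambda)$ gives
\begin{equation}\label{eq:sub}
\kappa_f\geqslant\eta f-2\lVert\varphi-\lambda\rVert_\infty .
\end{equation}
In particular $\eta\leqslant1$, since $\kappa_f\leqslant f$. By concavity, $\varphi=\frac1h\sum_{t=0}^{h-1}\Phi^t\lambda$ satisfies $\Phi\varphi\geqslant\varphi+\kappa_h/h$. So the supremum of $\eta$ over all feasible pairs $(\varphi,\eta)$ is positive and finite.

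Feasibility is expressed by the linear inequalities
\[
q\varphi(C,v)+q\eta-\sum_{C'\in\calN(v)\setminus\{C\}}\varphi(C',u_{C'})\leqslant q\lambda_v ,
\]
one for each edge $(C,v)$ and each choice of variables $u_{C'}\in\calN(C')\setminus\{v\}$. There are $|E|+1$ unknowns. Each row, including its right-hand side, is integral and has Euclidean norm at most $2q$. The optimum is attained on a minimal face of the feasible polyhedron. By Cramer's rule and Hadamard's inequality, this face contains a point whose coordinates are ratios of integers of absolute value at most $Q\triangleq(2q)^{|E|+1}$. At this point $\eta\geqslant1/Q$ and $\lVert\varphi-\lambda\rVert_\infty\leqslant2Q$. By~(\ref{eq:sub}), $\kappa_f>0$ for $f>4Q^2$, and $|E|=(q+1)N$.\qed

\section{Covers of Large Girth}\label{app:cover}

We use a standard product construction. By a theorem of Erd\H{o}s and Sachs~\cite{ES63}, there is a $6$-regular graph of girth at least $\gamma$ on at most $4\sum_{t=1}^{\gamma-2}5^t<5^{\gamma-1}$ vertices. Its bipartite double cover $\Gamma$ has girth at least $\gamma$ and fewer than $5^\gamma$ vertices. By K\H{o}nig's theorem, both $G_n$ and $\Gamma$ have proper edge colorings with six colors.

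Join $(y,z)$ to $(y',z')$ whenever $yy'$ is an edge of $G_n$ and $zz'$ is an edge of $\Gamma$ of the same color. Every color occurs exactly once at each vertex of $\Gamma$, so the resulting graph covers $G_n$. Consecutive edges of a cycle in this graph have different colors. The cycle therefore projects to a closed backtrackless path in $\Gamma$, and has length at least $\gamma$. Finally, give the variable $(y,z)$ the LLR of $y$.

\end{document}
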